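# Robust predictive mean matching cannot exploit the donor's outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicted-to-predicted matching (PMM A) tolerates a misspecified regression model. Predicted-to-observed matching (PMM B) looks at the donor's outcome and is less noisy. We ask whether any matching distance has both advantages, and show that none does. With a fixed number of donors, a distance that keeps the estimated *mean* consistent under arbitrarily small misspecification must, in the limit, supply independent draws from the *whole conditional distribution* of the outcome. The distance may depend in any measurable way on the covariates, the donor's outcome, the sample size and a least squares fit to the same sample. We deduce variance lower bounds for all robust distances. For a fixed score the bound is attained by the random hot deck within classes. We also obtain a sharp finite-sample trade-off between robustness and imputation noise, and determine when two recently proposed mixed distances inherit the robustness of PMM A.

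**Keywords:** concomitants of order statistics, hot deck, mass imputation, model misspecification, non-probability surveys

## 1 Introduction

Mass imputation transfers a study variable from a non-probability sample to a probability sample. In predictive mean matching (PMM; Rubin, 1986; Little, 1988) the transferred values are observed outcomes of donors, who are selected with the help of a regression model.

Czerniawska et al. (2024) compare two ways of selecting them. PMM A matches the recipient's prediction to the donor's prediction. It can remain consistent when the model is wrong, but it copies the donor's residual into the imputed value. PMM B matches the recipient's prediction to the donor's outcome. This removes the residual, and with it the protection against a wrong model. Those authors suggest mixing the two distances, and leave the analysis of the mixtures open.

Their comparison raises a more general question. To estimate a mean, the imputed values only need the correct expectation. Can a well-designed distance use the donor's outcome to discard some of the residual noise, while keeping that expectation correct under misspecification?

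Earlier work analyses particular distances that do not involve the donor's own outcome. Marella et al. (2008) show that nearest neighbour imputation reproduces the conditional distribution asymptotically. Variances with a fixed number of donors are derived by Abadie and Imbens (2006), Yang and Kim (2020), Yang et al. (2021) and, most recently, Liu et al. (2026). Known variance reductions use a growing or variable number of donors (Lin et al., 2023; Hui and Chan, 2026), or coordinate donors across recipients (Chauvet et al., 2011; Hasler and Tillé, 2016). Semiparametric bounds (Hahn, 1998) do not answer our question, since they concern regular estimators and contain no term for imputation noise. We know of no earlier result that covers all distances.

Our contributions are the following.

1. We characterise the robust distances. They are exactly those whose donors are asymptotically independent draws from the conditional distribution given the recipient's score. This is a converse to the property known for nearest neighbours.
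2. We bound the variance of every robust rule from below. For a fixed score the bound is sharp.
3. We prove that, with normal errors, correcting a fraction $\kappa$ of a small model error through the donors' residuals requires keeping at least the same fraction of their noise.
4. We show that one proposed mixture is not robust with a slowly growing tuning parameter, while the other is robust but removes none of the noise in the limit.

Section 2 gives the setting and assumptions. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Basic setup

### 2.1 Notation and motivation

The non-probability sample consists of independent donors $D_j=(X_j,Y_j)$, $j\le n$, with law $P$. The probability sample consists of i.i.d. recipients with covariates $Z_i$, $i\le m$, independent of the donors. Their normalised design weights $w_i=w(Z_i)$ have mean one. This is the usual superpopulation description for negligible sampling fractions.

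Donors have scores $S=s(X)$ and recipients have scores $T=s(Z)$. We consider two cases.

* **(F) Fixed score.** The function $s$ is known and may be vector valued. Taking $s(x)=x$ covers matching on covariates.
* **(L) Least squares.** Here $s(x)=x^\top\beta_0$, where $\beta_0$ is the population least squares coefficient under $P$. It is estimated by $\hat\beta$ from the same $n$ donors.

In case (L), put $\xi=X(Y-S)$, $A=\mathbb E[XX^\top]$ and $\Sigma=A^{-1}\mathbb E[\xi\xi^\top]A^{-1}$. In case (F), put $\xi=0$ and ignore all references to coefficients.

Let $P_s$ be the law of $Y$ given $S=s$, with mean $\lambda(s)$ and variance $\sigma^2(s)$. For a function $f(s,y)$ we write $Pf=\mathbb Ef(S,Y)$, $P_sf=\int f(s,y)P_s(dy)$ and $f(D)=f(S,Y)$.

### 2.2 Matching rules

A *rule* is any sequence of real measurable functions $d_n(z,x,y;b)$. Recipient $i$ ranks the donors by $d_n(Z_i,X_j,Y_j;\hat\beta)$. Ties are broken at random, independently for each recipient.

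For a generic recipient $Z$, let $D_{[1]},D_{[2]},\dots$ be the donors in this order. For fixed $k\ge1$, the imputed value and the estimator are

$$\tilde Y=\frac1k\sum_{l=1}^kY_{[l]},\qquad \hat\mu=\frac1m\sum_{i=1}^m w_i\tilde Y_i. \tag{1}$$

Let $\hat y_i$ and $\hat y_j$ be the predictions for the recipient and the donor. PMM A uses $|\hat y_i-\hat y_j|$ and PMM B uses $|\hat y_i-y_j|$. The mixtures of Czerniawska et al. (2024) are

$$d^{(1)}=|\hat y_i-\hat y_j|+\frac{|\hat y_i-y_j|}{a_n},\qquad d^{(2)}=\Big|\hat y_i-\hat y_j+\frac{\hat y_i-y_j}{a_n}\Big|, \tag{2}$$

where $a_n>0$ is meant to grow slowly.

### 2.3 Assumptions

We assume the following throughout.

* **(A1)** The law of $S$ has no atoms, and $w$ is bounded away from zero and infinity. The measure $I\mapsto\mathbb E[w\,1_I(T)]$ has a density $r$ with respect to the law of $S$.
* **(A2)** $Y$ is not constant. If an interval $B$ has $\mathbb P(Y\in B)>0$, then $P_s(B)>0$ for almost every $s$.
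* **(A3)** (Case (L) only.) $X$ and $Y$ have finite fourth moments, $A$ is non-singular, and $Y$ has a Lebesgue density given $X$.

To define robustness, let $\mathcal H_\epsilon$ consist of the measurable functions $h(s,y)$ such that:

* $Ph=1$ and $\mathbb E[h(S,Y)\xi]=0$;
* for some bounded interval $J$, we have $|h-1|\le\epsilon$ when $y\in J$ and $h=0$ otherwise.

Let $P_h$ be the law $h\,dP$. Its counterparts of $\mathbb E$, $\Sigma$ and $\lambda$ are denoted by $\mathbb E_h$, $\Sigma_h$ and $\lambda_h(s)=P_s(hy)/P_sh$.

**Definition.** A rule is *robust* if, for some $\epsilon\in(0,1)$, every $h\in\mathcal H_\epsilon$ and every measurable set $I$ of scores,

$$\mathbb E_h[w\,1_I(T)\,\tilde Y]\longrightarrow\mathbb E[w\,1_I(T)\,\lambda_h(T)]. \tag{3}$$

### 2.4 Discussion regarding the assumptions

Assumption (A2) asks for a common conditional support. It holds for normal errors and, in case (F), for logistic and Poisson outcomes. Neither the covariates nor the outcome need be bounded.

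Robustness in the sense of (3) is a weak requirement. Each $P_h$ has bounded outcomes, lies within total variation distance $\epsilon$ of $P$, and has the same least squares coefficient. No rate and no uniformity in $h$ are required.

By linearity, (3) says that $\hat\mu$ stays asymptotically unbiased when the donors have law $P_h$ and the distribution of $T$ is slightly reweighted. Since outcomes are bounded, consistency in probability at these laws implies (3).

Suppose that $Y$ depends on $X$ only through $S$, as in a linear model with independent errors. The same is then true under $P_h$, although the regression function is generally no longer linear. Under ignorable selection, the right side of (3) is the true population mean of $Y1_I(S)$. The proofs do not use this interpretation.

## 3 Main results

### 3.1 Characterisation of robust rules

**Theorem 1.** *In either case (F) or case (L), the following are equivalent for any rule.*

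*(a) The rule is robust, and $Y_{[1]}$ is bounded in probability under $P$.*

*(b) Under $P$, for every $M\ge1$ and all bounded measurable $v,f_1,\dots,f_M$,*

$$\mathbb E\Big[v(Z)\prod_{l=1}^Mf_l(S_{[l]},Y_{[l]})\Big]\longrightarrow\mathbb E\Big[v(Z)\prod_{l=1}^MP_Tf_l\Big]. \tag{4}$$

The second condition in (a) only excludes rules that select ever larger outliers. It is automatic for bounded outcomes.

Statement (b) says that the donated outcomes behave as independent draws from $P_T$. A robust rule therefore cannot favour small residuals, trim large ones, or pair positive residuals with negative ones. Since (b) does not involve $k$, a rule satisfying (a) for one $k$ satisfies it for all $k$.

**Remark 1** (Regarding the proof). The expected imputed value is an analytic function of the donor distribution, with bounds that do not depend on the rule. Robustness to small perturbations therefore extends to large ones. Under suitable large perturbations the outcome is nearly binary, and the imputed value counts how many donors of one type are ranked ahead of donors of another. A completeness argument, in the spirit of Lehmann and Scheffé (1950), shows that this count is unbiased only if the ranking treats the two types alike.

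### 3.2 Variance

Define

$$v_1=\mathbb V[w\lambda(T)]+\frac1k\mathbb E[w^2\sigma^2(T)],\qquad v_2=\mathbb E[r(S)^2\sigma^2(S)].$$

These correspond to the design and source-sample components in the decomposition of Czerniawska et al. (2024). The second term of $v_1$ is the imputation noise that PMM B removes.

**Theorem 2.** *Suppose that $r$ is bounded, $\mathbb EY^2<\infty$ and $m\to\infty$. Let the rule satisfy (a).*

*(i) In cases (F) and (L), $\liminf m\,\mathbb V[\hat\mu]\ge v_1$.*

*(ii) In case (F), if $m=O(n)$, then*

$$\mathbb V[\hat\mu]\ge(1+o(1))\Big(\frac{v_1}{m}+\frac{v_2}{n}\Big). \tag{5}$$

*(iii) For a fixed scalar score, a random hot deck within classes satisfies (a) and attains (5). Its bias is $o(n^{-1/2})$ if $\lambda$ has bounded variation.*

**Remark 2** (Regarding PMM A). For a fixed scalar score, the calculation of Abadie and Imbens (2006) gives PMM A the asymptotic variance $v_1/m+(1+\frac1{2k})v_2/n$ under their regularity conditions. PMM A is then optimal among robust rules when $m/n\to0$. Otherwise, only the term $v_2/(2kn)$ can be removed, and part (iii) removes it without looking at outcomes.

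**Remark 3** (Regarding superefficiency). Consistency alone does not usually imply a variance bound at a given law, because a pretest estimator can be consistent everywhere and unusually precise at that law. Theorem 2 shows that a matching rule cannot beat the bounds in this way, even if it is designed with knowledge of $P$.

### 3.3 Partial robustness

The next result describes what partial robustness costs. Consider case (F) with $Y=S+\delta+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$. The working model is correct at $\delta=0$. Put

$$\bar e=\frac1k\sum_{l=1}^k(Y_{[l]}-S_{[l]}),\qquad \kappa=\frac{d}{d\delta}\mathbb E_\delta[\bar e]\Big|_{\delta=0}.$$

When the donors' scores are close to $T$, the average residual $\bar e$ is the correction that matching applies to the prediction. Thus $\kappa$ is the fraction of a small model error that is corrected. PMM A has $\kappa=1$ and $\mathbb E_0\bar e^{\,2}=\sigma^2/k$.

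**Theorem 3.** *For every rule and every $n\ge k+2$,*

$$\mathbb E_0\bar e^{\,2}\ge\kappa\,\frac{\sigma^2}{k}. \tag{6}$$

*Equality holds if and only if $\mathbb E_0[\varepsilon\mid Z,d_n(Z,X,Y)]=0$.*

By symmetry, $|T-S|+|Y-S|/a$ attains equality for every $a>0$. The bound is linear in $\kappa$. In contrast, averaging the PMM A and regression imputations with weights $\kappa$ and $1-\kappa$ gives the same correction with noise $\kappa^2\sigma^2/k$. For $0<\kappa<1$, no choice of distance makes $\bar e$ this precise.

### 3.4 Mixed matching

**Theorem 4.** *Consider case (L) with an intercept and a non-zero slope vector. Suppose that the non-constant covariates have Lebesgue densities in both samples, and that $Y$ has support $\mathbb R$.*

*(i) The rule $d^{(1)}$ is robust if and only if $a_n/n\to\infty$, and it then satisfies (4).*

*(ii) If $a_n/n\to0$, then $d^{(1)}$ gives $\tilde Y-Z^\top\hat\beta\to0$ in probability, whether or not the model is correct. So does PMM B.*

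*(iii) PMM A satisfies (4), and so does $d^{(2)}$ whenever $a_n\to\infty$.*

With slowly growing $a_n$, the two mixtures therefore go to opposite extremes. The first becomes regression imputation. The second has the same limiting distribution of imputed values as PMM A.

## 4 Conclusions

With a fixed number of donors, protection of the mean against misspecification forces a matching distance to reproduce the conditional distribution. The residual noise of PMM A is then unavoidable. Removing it requires a change beyond the distance, such as a non-parametric fit, more donors, or balancing across recipients.

Our results assume independent sampling, and the only fitted score we treat is least squares. Theorem 1 and the bound $v_1/m$ account fully for estimating that score from the donors. The additional term $v_2/n$ is proved only for a fixed score, and its sharp counterpart for a fitted score remains open.

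# Appendix

## A Auxiliary results

We write $\|\cdot\|_{TV}$ for total variation distance and $\varphi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$. The classes $\mathcal H_\epsilon$ are nested, so we may take $\epsilon$ small enough that every $P_h$ satisfies (A3) in case (L).

### A.1 Separating the fit from the selected donors

**Lemma 1.** *In case (L), let $G\sim\mathcal N(0,\Sigma)$ be independent of both samples, and fix $M$. The law of $(Z,\hat\beta,D_{[1]},\dots,D_{[M]})$ changes by $o(1)$ in total variation when $\hat\beta$ is replaced throughout by $\beta_0+G/\sqrt n$.*

*Proof.* Fix $\eta\in(0,1)$ and put

$$n_0=\lfloor(1-\eta)n\rfloor,\qquad H=\sqrt n(\hat\beta-\beta_0),\qquad \Xi=n^{-1/2}\sum_{j\le n_0}A^{-1}\xi_j.$$

Let $\mathcal G$ be generated by $Z$, the first $n_0$ donors and their tie-breakers. We first show that

$$\mathbb E\,\|\mathcal L(H\mid\mathcal G)-\mathcal N(\Xi,\eta\Sigma)\|_{TV}\to0. \tag{7}$$

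Up to $o_P(1)$, the difference $H-\Xi$ is a sum independent of $\mathcal G$ with limit $\mathcal N(0,\eta\Sigma)$. Hence (7) holds after both laws are convolved with $\mathcal N(0,\tau^2\mathrm{Id})$, for any $\tau>0$. We remove the smoothing by the device of Mineka (1973).

Condition also on all covariates, and split the remaining donors into blocks of size $\dim X$. If the covariates in a block are linearly independent, which has positive probability, the block sum $\sum X_jY_j$ has a conditional density. So there is $c_0>0$ such that, with positive probability, a block is *good*: every shift $c$ with $|c|\le c_0$ changes the law of its sum by at most $1/2$.

For such $c$, the law of a good block dominates $\frac12(\nu+\nu*\delta_c)$ for some measure $\nu$ of mass $1/2$. A sum of $L$ good blocks therefore contains a term $c\,\mathrm{Bin}(L',1/2)$, where $L'\sim\mathrm{Bin}(L,1/2)$, that is independent of the rest given $L'$. Shifting the sum by $c$ changes its law by $O(L^{-1/2})$.

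With probability tending to one, the number of good blocks is of order $n$ and $n^{-1}\sum X_jX_j^\top$ is close to $A$. A shift of $H$ by $x$ then amounts to $O(1+\sqrt n|x|)$ shifts of size at most $c_0$. It changes the conditional law by $O(n^{-1/2}+|x|)$. Smoothing thus costs $O(\tau)+o(1)$, and letting $\tau\to0$ proves (7).

Let $R(x)$ consist of $Z$ and its $M$ nearest donors among the first $n_0$, with their tie-breakers, at the coefficient $\beta_0+x/\sqrt n$. By exchangeability, $R(H)$ gives the actual nearest donors except with probability at most $M\eta+o(1)$. By (7), uniformly over measurable $F$ with $|F|\le1$,

$$\mathbb EF(H,R(H))=\int\mathbb E\big[F(x,R(x))\,\varphi_{\eta\Sigma}(x-\Xi)\big]dx+o(1).$$

Fix $x$. Given $R(x)$, the other $n_0-M$ donors are i.i.d., conditioned to avoid a set of probability $O_P(1/n)$. They can be generated from an independent unconditioned sequence by rejecting $O_P(1)$ terms. The summands of $\Xi$ are uniformly $o_P(1)$, because $\xi$ has a finite second moment. So, up to $o_P(1)$, $\Xi$ is independent of $R(x)$ with limit $\mathcal N(0,(1-\eta)\Sigma)$. It follows that

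$$\mathbb E[\varphi_{\eta\Sigma}(x-\Xi)\mid R(x)]\to\varphi_\Sigma(x)\quad\text{in }L^1.$$

By Scheffé's lemma, this convergence also holds after integration over $x$. Hence $\mathbb EF(H,R(H))-\mathbb EF(G,R(G))\to0$ uniformly in $F$. Restoring the last $n-n_0$ donors in $R(G)$ changes the list with probability at most $M\eta+o(1)$. Now let $\eta\to0$. ∎

The lemma applies equally to the laws $P_h$ used below, with $\Sigma_h$ in place of $\Sigma$. From now on, the rule is evaluated at $\beta_0+G/\sqrt n$.

### A.2 Arrival times

Given $(Z,G)$, let $F$ be the distribution function under $P$ of a donor's distance $d$. With a uniform tie-breaker $V$, put $U=F(d-)+V\{F(d)-F(d-)\}$. Then $U$ is uniform under $P$, and donors are ranked by $U$. We call $nU$ the donor's *arrival time* and define

$$\Lambda_u(f)=n\,\mathbb E[f(S,Y)1\{nU\le u\}\mid Z,G].$$

This function of $u$ has Lipschitz constant $\|f\|_\infty$, and $\Lambda_u(1)=u$ for $u\le n$. We shall prove that (a) and (b) are both equivalent to

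$$\Lambda_u(f)\to u\,P_Tf\quad\text{in probability, for all }u>0\text{ and all bounded }f. \tag{8}$$

By the Lipschitz property, convergence in (8) is locally uniform in $u$.

The selected donors are concomitants of order statistics (Yang, 1977). Conditioning on one donor's arrival time gives

$$\mathbb E_h\Big[\sum_{l\le k}f(D_{[l]})\,\Big|\,Z,G\Big]=\int_0^n\mathbb P\{\mathrm{Bin}(n-1,\Lambda_u(h)/n)<k\}\,d\Lambda_u(hf). \tag{9}$$

Let $\Pi_h$ be a Poisson process of donors with intensity $nh\,dP$, where $h$ need not integrate to one. Given $(Z,G)$, the expected total outcome of its first $k$ arrivals is

$$\Theta_n(h)=\int_0^n\Gamma(\Lambda_u(h))\,d\Lambda_u(hy),\qquad \Gamma(x)=e^{-x}\sum_{l<k}\frac{x^l}{l!}.$$

Suppose that $Ph=1$ and that $|Y|\le C$ under $P_h$. Then $\Theta_n(h)$ differs from (9) with $f=y$ by at most

$$C\int_0^n|\mathbb P\{\mathrm{Bin}(n-1,x/n)<k\}-\Gamma(x)|\,dx\to0.$$

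By Lemma 1, (3) is therefore equivalent to

$$\mathbb E^h[w\,1_I(T)\Theta_n(h)]\to k\,\mathbb E[w\,1_I(T)\lambda_h(T)], \tag{10}$$

where $\mathbb E^h$ indicates that $G\sim\mathcal N(0,\Sigma_h)$. Without the superscript, $G\sim\mathcal N(0,\Sigma)$.

### A.3 Two further lemmas

**Lemma 2.** *For all $C,\eta>0$ there is $\rho>0$ with the following property. Let $E$ be a set of pairs $(s,y)$ with $P(E)\le\rho$, and let $0\le h_0\le C$. Then there is $h$, equal to $h_0$ on $E$ and within $\eta$ of $1$ off $E$, such that*

$$Ph=1,\qquad \mathbb E[h\xi]=0,\qquad \|\mathcal N(0,\Sigma_h)-\mathcal N(0,\Sigma)\|_{TV}\le\eta.$$

*Proof.* Let the vector $\chi(s,y)$ be a basis of the subspace of $L^1(P)$ spanned by $1$ and the coordinates of $\mathbb E[\xi\mid S,Y]$. Off $E$, put $h=1+c^\top\chi/(1+|\chi|)$. The two constraints hold if

$$P\Big[\frac{\chi\chi^\top}{1+|\chi|}1_{E^c}\Big]c=P[(1-h_0)\chi1_E].$$

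As $\rho\to0$, the matrix tends to a positive definite limit and the right side tends to zero, uniformly in $E$ and $h_0$. Thus $c\to0$ and $\Sigma_h\to\Sigma$ uniformly. ∎

For random increasing homeomorphisms $\alpha_n,\gamma_n$ of $[0,\infty)$, write $\alpha_n\approx\gamma_n$ if

$$\sup_u|\alpha_n(u)\wedge K-\gamma_n(u)\wedge K|\to0\quad\text{in probability for every }K.$$

This relation is symmetric and transitive.

**Lemma 3.** *Given $(\alpha_n,\gamma_n)$, take independent Poisson processes with mean functions $q\alpha_n$ and $p\gamma_n$. Let $N_n$ count the points of the second process among the first $k$ points of their union. If $\mathbb EN_n\to kp/(p+q)$ for all rational $p,q>0$, then $\alpha_n\approx\gamma_n$.*

*Proof.* Put $F_n(x,t)=\mathbb P\{\gamma_n(\alpha_n^{-1}(x))>t\}$. The $l$th point of the second process is counted exactly when it precedes the $(k+1-l)$th point of the first. Summing the products of the corresponding gamma densities over $l\le k$ gives

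$$\mathbb EN_n=\int_0^\infty\!\!\int_0^\infty F_n(x,t)\,pq\,\frac{(qx+pt)^{k-1}}{(k-1)!}\,e^{-qx-pt}\,dx\,dt.$$

With $1\{t<x\}$ in place of $F_n$, which is the case $\alpha_n=\gamma_n$, this integral equals $kp/(p+q)$.

Let $F$ be a weak-* limit point of $F_n$ in $L^\infty$, and let $L(q,p)$ be the Laplace transform of $F-1\{t<x\}$. By the hypothesis and continuity, the $(k-1)$th derivative of $c\mapsto L(cq,cp)$ vanishes on $(0,\infty)$. This function is therefore a polynomial. It tends to zero at infinity, so $L=0$ and $F=1\{t<x\}$ almost everywhere.

Hence $F_n$ converges weak-* to $1\{t<x\}$. Since $F_n$ is monotone in each argument, it converges pointwise for $t\ne x$. Thus $\gamma_n(\alpha_n^{-1}(x))\to x$ in probability. By monotonicity the convergence is locally uniform in $x$, which proves the claim. ∎

## B Main results

### B.1 Proof of Theorem 1

**Statement (a) implies (8).** Weighting the law of $Z$ by $w$ does not affect convergence in probability, so we take $w=1$.

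In Steps 1–4, $Y$ is bounded. Wherever outcomes are averaged, we rescale them to have essential infimum $0$ and essential supremum $1$. A *profile* is a function $h(s,y)$ bounded away from zero and infinity. It is *admissible* if $Ph=1$ and $\mathbb E[h\xi]=0$.

*Step 1: (10) holds for every admissible profile.* Put $h_t=1+t(h-1)$. On a small connected complex neighbourhood of $[0,1]$ we have $\operatorname{Re}h_t\ge c>0$ and $|h_t|\le C$. Consequently,

$$|\Gamma(\Lambda_u(h_t))|\le C'(1+u)^{k-1}e^{-cu}\qquad(u\le n).$$

So $\Theta_n(h_t)$ is holomorphic in $t$ and bounded uniformly in $n$, $Z$ and $G$. The function $\lambda_{h_t}$ is also holomorphic and bounded.

The matrices $\mathbb E[h_tXX^\top]$ and $\mathbb E[h_t\xi\xi^\top]$ are affine in $t$ and positive definite on $[0,1]$. After shrinking the neighbourhood, $\varphi_{\Sigma_{h_t}}$ is therefore holomorphic in $t$ with an integrable envelope.

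Both sides of (10), evaluated at $h_t$, are thus uniformly bounded holomorphic functions. By robustness, their difference tends to zero for small real $t$. By Vitali's theorem it tends to zero at $t=1$.

*Step 2: the selected donors have the recipient's score.* Fix $\delta\in(0,1)$. By (A2) and dominated convergence, for small $\tau\in(0,1)$ the profiles

$$h^-=\tfrac12(1\{y\le\delta/2\}+\tau),\qquad h^+=\tfrac12(1\{y\ge1-\delta/2\}+\tau)$$

satisfy

$$\mathbb E\lambda_{h^-}(T)\le\delta,\qquad \mathbb E\lambda_{h^+}(T)\ge1-\delta. \tag{11}$$

Take $\rho$ from Lemma 2 with $C=1$ and $\eta=1/2$. It does not depend on $\delta$. Let $\mathbb P(S\in I)\le\rho$, and use the lemma to extend $h^-$ from $\{s\in I\}$ to an admissible profile $h$. Then $h\le2$ everywhere and $h\ge1/2$ off $I$, so

$$\Theta_n(h)\ge\tfrac12e^{-2u}\Lambda_u(y1_{I^c}).$$

Step 1 and (11) give

$$\limsup_n\mathbb E^h[1_I(T)\Lambda_u(y1_{I^c})]\le2ke^{2u}\delta.$$

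The same argument with $h^+$ gives the same bound for $1-y$.

By Lemma 2, the matrices $\Sigma_h$ stay in a compact set of positive definite matrices as $\delta$ varies. On any bounded set, $\varphi_\Sigma/\varphi_{\Sigma_h}$ is thus bounded uniformly in $\delta$. Restrict to $|G|\le K$, add the two bounds, and let $\delta\to0$ and then $K\to\infty$. We obtain

$$1_I(T)\,\Lambda_u(1_{I^c})\to0\quad\text{in probability}. \tag{12}$$

Since $S$ has no atoms, every set of scores is a finite union of sets of probability at most $\rho$. So (12) holds for all $I$. Uniform approximation by simple functions now proves (8) for bounded functions of $s$ alone.

*Step 3: the constraints can be dropped.* We claim that, for every profile $h$,

$$\mathbb E\,\Theta_n(h)\to k\,\mathbb E\lambda_h(T). \tag{13}$$

Fix $\eta\le1/2$. Partition the scores into finitely many sets $I$, each small enough for Lemma 2 to extend $h$ from $\{s\in I\}$ to an admissible profile $h^I$. Apply Step 1 to $h^I$. Changing the covariance of $G$ from $\Sigma_{h^I}$ to $\Sigma$ changes the left side of (10) by at most $k\eta\,\mathbb P(T\in I)$.

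Couple $\Pi_h$ and $\Pi_{h^I}$ so that they agree on $\{s\in I\}$. On $\{T\in I\}$, by (12), the probability that either has an arrival from outside $I$ before time $u$ tends to zero. Each has fewer than $k$ arrivals by then with probability at most $\Gamma(cu)$, where $c>0$ is a lower bound for both profiles. Letting $n\to\infty$ and then $u\to\infty$ yields

$$\mathbb E[1_I(T)|\Theta_n(h)-\Theta_n(h^I)|]\to0.$$

Moreover, $\lambda_{h^I}=\lambda_h$ on $I$. Summing over $I$ and letting $\eta\to0$ proves (13).

*Step 4: all outcome distributions arrive at the same rate.* Call a profile $\phi$ *normalised* if $P_s\phi=1$ for all $s$. For two normalised profiles,

$$\lambda_{q\phi'+p\phi}=\frac{q\lambda_{\phi'}+p\lambda_\phi}{p+q}. \tag{14}$$

For normalised $\phi$, the function $\Lambda_\cdot(\phi)$ is an increasing homeomorphism of $[0,n]$. Extend it by the identity beyond $n$. This affects the first $k$ Poisson arrivals with probability tending to zero.

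Fix a normalised $\phi$, and put $\phi^\pm=h^\pm/P_sh^\pm$. For each $\delta$, (13) applies to the countably many profiles

$$q\phi^\pm,\qquad q\phi^-+p\phi^+,\qquad q\phi^\pm+p\phi,\qquad q\phi^\pm+p,$$

with rational $p,q>0$. By a diagonal argument, we may let $\delta=\delta_n\to0$ so slowly that the two sides of (13) differ by $o(1)$ for each of them.

In any superposition of Poisson processes, the selected points from $\Pi_{q\phi^-}$ are among its own first $k$ points. By (11) and (13), their total outcome has expectation $o(1)$. Likewise, the total of $1-y$ over the selected points from $\Pi_{q\phi^+}$ has expectation $o(1)$. We may therefore count these two kinds of points as zeros and ones.

First superpose $\Pi_{q\phi^-}$ and $\Pi_{p\phi^+}$. By (13) and (14), the expected number of selected ones tends to $kp/(p+q)$. Lemma 3 gives

$$\Lambda_\cdot(\phi^-)\approx\Lambda_\cdot(\phi^+). \tag{15}$$

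Next compare $\Pi_{q\phi^-}\cup\Pi_{p\phi}$ with $\Pi_{q\phi^+}\cup\Pi_{p\phi}$, using the same $\Pi_{p\phi}$. Generate the counting function of $\Pi_{q\phi^\pm}$ as $\mathcal P(q\Lambda_u(\phi^\pm))$, with one independent unit-rate Poisson process $\mathcal P$.

At the first $k$ arrival times of $\Pi_{p\phi}$, the two counts, capped at $k$, agree with probability tending to one. This follows from (15), since $\mathcal P$ is independent of those times and $\mathbb P\{\mathcal P(qK)<k\}\to0$ as $K\to\infty$. So both superpositions select the same points of $\Pi_{p\phi}$ with probability tending to one.

Let $N_n$ be the number of these points in the first superposition. The other $k-N_n$ selected points are zeros in the first superposition and ones in the second. The expected totals therefore differ by $k-\mathbb EN_n+o(1)$. By (13) and (14), they also differ by $kq/(p+q)+o(1)$. Hence $\mathbb EN_n\to kp/(p+q)$, and Lemma 3 gives $\Lambda_\cdot(\phi)\approx\Lambda_\cdot(\phi^-)$.

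The same conclusion holds with the constant profile $1$ in place of $\phi$. Since $\Lambda_u(1)=u$, we get $\Lambda_u(\phi)\to u$ in probability. For bounded $f$, take $\phi=1+c(f-P_sf)$ with $c>0$ small. Then $\Lambda_u(f-P_sf)\to0$, and Step 2 applied to $s\mapsto P_sf$ gives (8).

*Step 5: unbounded outcomes.* Fix $\eta<\epsilon/2$. For a large bounded interval $J$, Lemma 2 gives $h\in\mathcal H_\eta$ that vanishes exactly when $y\notin J$. The law $P_h$ satisfies our assumptions and has bounded outcomes. The rule is robust at $P_h$, because sufficiently small perturbations of $P_h$ come from $\mathcal H_\epsilon$.

Under $P_h$, arrival time $u$ becomes $\Lambda_u(h)\le2u$. Steps 1–4, and the equivalence of the two Gaussian laws of $G$, give

$$\Lambda_u(hf)-\Lambda_u(h)\frac{P_T(hf)}{P_Th}\to0\quad\text{in probability}.$$

For $|f|\le1$ it follows that

$$|\Lambda_u(f)-uP_Tf|\le2\eta u+2\Lambda_u(1\{y\notin J\})+u\Big|\frac{P_T(hf)}{P_Th}-P_Tf\Big|+o_P(1).$$

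Formula (9) for the first donor under $P$ shows that

$$\limsup_n\mathbb E\Lambda_u(1\{y\notin J\})\le e^u\limsup_n\mathbb P(Y_{[1]}\notin J).$$

Since $Y_{[1]}$ is bounded in probability, letting $J\uparrow\mathbb R$ and $\eta\to0$ proves (8).

**Statement (8) implies (b).** Given $(Z,G)$, the expectation of $\prod_{l\le M}f_l(D_{[l]})$ is

$$\frac{n!}{(n-M)!\,n^M}\int_{0<u_1<\dots<u_M<n}(1-u_M/n)^{n-M}\prod_{l\le M}d\Lambda_{u_l}(f_l). \tag{16}$$

The kernel converges in $L^1$ to the probability density $e^{-u_M}1\{0<u_1<\dots<u_M\}$. Along any subsequence on which (8) holds almost surely and locally uniformly, the bounded densities of $d\Lambda_u(f_l)$ converge weak-* to $P_Tf_l$. So (16) tends to $\prod_lP_Tf_l$ in probability. Bounded convergence and Lemma 1 give (4).

**Statement (b) implies (8).** Put $e=f-P_Tf$. Expanding the product and using (4) gives $\mathbb E[e(D_{[1]})e(D_{[2]})]\to0$. By (16) and integration by parts, this expectation equals

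$$\frac{(n-1)(n-2)}{2n^2}\,\mathbb E\int_0^n\Lambda_u(e)^2(1-u/n)^{n-3}du.$$

Since $\Lambda_u(e)$ is Lipschitz in $u$, it tends to zero in probability for each $u$.

**Statement (8) implies (a).** Boundedness in probability of $Y_{[1]}$ follows from (b). For $h\in\mathcal H_\epsilon$, the function $hy$ is bounded, and $P_Th>0$ by (A2). By (8),

$$\Theta_n(h)\to\int_0^\infty\Gamma(uP_Th)\,P_T(hy)\,du=k\lambda_h(T)\quad\text{in probability}.$$

Here the part of $\Theta_n(h)$ beyond time $u$ is controlled by a constant times $\int_{\Lambda_u(h)}^\infty\Gamma(x)\,dx$. Bounded convergence gives (10). ∎

The proof applies unchanged along any subsequence of sample sizes.

### B.2 Proof of Theorem 2

Put $V_2=\mathbb V[\mathbb E(\hat\mu\mid D_1,\dots,D_n)]$. The terms $w_i\tilde Y_i$ are i.i.d. given the donors, so

$$\mathbb V[\hat\mu]=m^{-1}\mathbb V[w\tilde Y]+(1-m^{-1})V_2. \tag{17}$$

(i) By (4), $w\tilde Y$ converges in law to $w$ times the average of $k$ conditionally independent draws from $P_T$. This limit has variance $v_1$. Variance is lower semicontinuous under weak convergence, so (17) gives the claim.

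(ii) Along a subsequence with $\mathbb V[w\tilde Y]\to\infty$, (5) follows from $m=O(n)$. We may therefore assume that this variance is bounded. By tightness, $w\tilde Y$ is then bounded in $L^2$.

Take a bounded $\phi$ with $P_s\phi=0$ for all $s$, and let $\tau$ be the $k$th arrival time. Conditioning on $Z$ and the first $k$ arrivals gives

$$\operatorname{cov}\Big(\hat\mu,\sum_j\phi(D_j)\Big)=\mathbb E\Big[w\tilde Y\Big\{\sum_{l\le k}\phi(D_{[l]})-\frac{n-k}{n-\tau}\Lambda_\tau(\phi)\Big\}\Big].$$

Since $|\Lambda_\tau(\phi)|\le\|\phi\|_\infty\min(\tau,n-\tau)$, the last term in braces is at most $2\|\phi\|_\infty\tau$ in absolute value. It tends to zero in probability by (8). It also does so in $L^2$, because $\tau$ has bounded moments of all orders.

By (4) and uniform integrability, the covariance therefore tends to

$$\mathbb E[wP_T(y\phi)]=\mathbb E[r(S)\{Y-\lambda(S)\}\phi(S,Y)].$$

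By the Cauchy–Schwarz inequality, the squared covariance is at most $nV_2\,P\phi^2$. Letting $\phi$ approach $r(s)\{y-\lambda(s)\}$ in $L^2(P)$ gives $\liminf nV_2\ge v_2$. Together with (17) and the proof of (i), this proves (5).

(iii) Let $L$ be a power of two of order $n^{3/4}$. Divide the scores into $L$ intervals of equal probability under $P$. Take the distance to be zero within a class and one between classes. Let $r_L$ be the class average of $r$, and let $\lambda_L$ and $\sigma_L^2$ be the class mean and variance of $Y$.

For $u\le n/L$, $\Lambda_u(f)$ is $u$ times the mean of $f$ in the recipient's class. Martingale convergence gives (8), and hence (a).

All class counts are $(1+o(1))n/L$, except on an event whose probability is smaller than every power of $n$. That event contributes negligibly to the moments below, because $\mathbb E[\max_jY_j^2\mid\text{counts}]\le nL\,\mathbb EY^2$.

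Outside it, $\mathbb E(\hat\mu\mid\text{donors})$ is the sum of the class sample means with weights $r_L/L$. Its conditional mean given the counts does not depend on them. Therefore

$$nV_2=(1+o(1))\,\mathbb E[r_L(S)^2\sigma_L^2(S)]\to v_2,$$

$$\mathbb V[w\tilde Y]=\mathbb V[w\lambda_L(T)]+k^{-1}\mathbb E[w^2\sigma_L^2(T)]+o(1)\to v_1,$$

again by martingale convergence. By (17), equality holds in (5). Finally, the bias is at most $\|r\|_\infty/L$ times the total variation of $\lambda$, plus a negligible term. ∎

### B.3 Proof of Theorem 3

Work at $\delta=0$, and put $R_k=\sum_{l\le k}\varepsilon_{[l]}$ and $R_n=\sum_{j\le n}\varepsilon_j$. Differentiating the normal likelihood gives $\kappa=\mathbb E[R_kR_n]/(k\sigma^2)$. Thus (6) is equivalent to $\mathbb E[R_k(R_n-R_k)]\le0$.

Condition on $Z$, and put $\Psi(t)=\mathbb E[\varepsilon1\{U\le t\}\mid Z]$, so that $\Psi(0)=\Psi(1)=0$. Let $B_1$ and $B_2$ be the $(k-1)$th and $k$th smallest of $U_3,\dots,U_n$, with $B_1=0$ if $k=1$.

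Donor 1 is selected and donor 2 is not exactly when $U_1<\min(U_2,B_2)$ and $U_2>B_1$. Given $B_1$ and $B_2$, the expectation of $\varepsilon_1\varepsilon_2$ on this event is

$$\int_{B_1}^1\Psi(t\wedge B_2)\,d\Psi(t)=\tfrac12\{\Psi(B_2)^2-\Psi(B_1)^2\}-\Psi(B_2)^2.$$

Summing over ordered pairs of donors yields the identity

$$\mathbb E[R_k(R_n-R_k)]=-\binom n2\,\mathbb E[\Psi(B_1)^2+\Psi(B_2)^2]\le0.$$

Since $B_2$ has a positive density on $(0,1)$, equality holds exactly when $\Psi\equiv0$ for almost every $Z$. This is the stated condition. ∎

### B.4 Proof of Theorem 4

By Lemma 1 we may condition on $G$ and work with deterministic coefficients $b_n\to\beta_0$. For a sequence $\theta_n\to0$, put

$$T_n=Z^\top b_n,\qquad W_n=(1-\theta_n)X^\top b_n+\theta_nY.$$

Let $g(s,y)$ be the density of $(S,Y)$ and $g(s)$ its first marginal. By (A1), $g(T)>0$ almost surely. For bounded $f$, let $g_n^f$ be the density of the signed measure $\mathbb E[f(S,Y);(W_n,Y)\in\cdot\,]$.

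Choose a covariate with non-zero slope. Replacing it by $W_n$ is an invertible affine change of variables for large $n$, and these changes converge to the one that replaces it by $S$. Such changes act continuously on $L^1$. Hence $g_n^f\to fg$ in $L^1(\mathbb R^2)$. Similarly, the densities of $T_n$ converge in $L^1$.

It follows that, for every $t>0$,

$$\int_{-t}^t\!\int\big|g_n^f(T_n+x/n,y)-(fg)(T,y)\big|\,dy\,dx\to0\quad\text{in probability}. \tag{18}$$

Indeed, (18) is immediate if both functions are replaced by one continuous function with compact support. The errors made in this replacement, as functions of the recipient's score, can be made arbitrarily small in $L^1(\mathbb R)$. They are then small in probability, because the densities of $T_n$ and $T$ are uniformly integrable.

*Part (iii).* The rule $d^{(2)}$ ranks donors by $|W_n-T_n|$ with $\theta_n=1/(1+a_n)$. PMM A does so with $\theta_n=0$. By (18),

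$$n\,\mathbb E[f;\ n|W_n-T_n|\le t\mid Z]\to2t\,g(T)\,P_Tf.$$

Taking $f=1$ shows that distance $t/n$ corresponds to arrival time $2tg(T)+o_P(1)$. The Lipschitz property of $\Lambda$ now gives (8), and hence (4).

*Part (ii).* Take $\theta_n=0$ and fix $\eta>0$. By (18), the expected number of donors with $n|W_n-T_n|\le t$ and $|Y-T_n|\le\eta$ tends to $2tg(T)P_T([T-\eta,T+\eta])$. By (A2) and the support assumption, this limit tends to infinity with $t$.

For large $t$ there are therefore at least $k$ such donors, with limiting probability arbitrarily close to one. On that event, the donors selected by $d^{(1)}$ satisfy

$$\max_{l\le k}|Y_{[l]}-T_n|\le a_nt/n+\eta. \tag{19}$$

Those selected by PMM B satisfy the same bound without the first term. This proves (ii).

*Part (i).* Pass to a subsequence with $n/a_n\to\gamma\in[0,\infty]$. If $\gamma<\infty$, then (18) gives

$$n\,\mathbb E[f;\ nd^{(1)}\le t\mid Z]\to2g(T)\int(t-\gamma|y-T|)_+f(T,y)\,P_T(dy).$$

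For $\gamma=0$ this yields (8), as in part (iii).

For $0<\gamma<\infty$, the limiting measure has positive mass and bounded support. It is therefore not proportional to $P_T$, and (8) fails. For $\gamma=\infty$, part (ii) contradicts (4). In both of these cases, (19) shows that $Y_{[1]}$ is bounded in probability. By Theorem 1, the rule is not robust. ∎
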